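# Message Schedules and Gaussian Belief Propagation beyond Walk-Summability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Loopy belief propagation (LBP) in a walk-summable Gaussian model converges under every proper message schedule. We determine how far walk-summability can be relaxed when the schedule may be chosen. For every valid model on a connected graph whose LBP variances converge, we show that there is a periodic schedule under which the means converge geometrically to their true values. This condition is also necessary. The updates are the standard undamped ones, but on one directed edge a single message at a time may be delivered late. No late message is needed if some subgraph is conditionally but not absolutely summable. If the computation trees are uniformly positive definite, four auxiliary variables suffice to create such a subgraph. We also prove that convergence under all proper schedules, even without delays, is equivalent to walk-summability.

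**Keywords:** Gaussian graphical models, walk-summability, message schedules, convergence of loopy belief propagation

## 1. Introduction

We consider the computation of marginal means and variances in a Gaussian model with a sparse information matrix. Loopy belief propagation (LBP) estimates them by passing messages along the edges of the graph. When it converges, the means are exact and the variances are approximate (Weiss and Freeman, 2001). The order in which the messages are passed, called the schedule, is left to the user.

Malioutov, Johnson, and Willsky (2006) proved that LBP converges under every proper schedule if the model is *walk-summable*. They also showed that the variances converge under a much weaker condition on the computation trees, and that the means can diverge in the region between the two conditions. This region is large. On a $d$-regular graph with partial correlations of magnitude $r$, walk-summability requires $r<1/d$, whereas the variances converge up to $r=1/(2\sqrt{d-1})$.

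In later work, Moallemi and Van Roy (2009) extended convergence in walk-summable models to other initializations. They also covered the totally asynchronous model of Bertsekas and Tsitsiklis (1989), in which messages may be delayed and arrive out of order. Su and Wu (2014) characterized convergence of the variances, and Watanabe (2026) studied the full set of variance fixed points. For the means, Su and Wu (2015) gave exact spectral criteria for parallel and damped updates, and a sufficient condition for asynchronous ones. Li and Wu (2019) gave criteria for further classes of schedules. These criteria test a given schedule or class of schedules; they do not say for which models a convergent schedule exists. Another line of work changes the algorithm, by diagonal loading (Johnson et al., 2009) or by reweighting (Ruozzi and Tatikonda, 2013).

We keep the update rule and vary only the schedule. Our main result, Proposition 9, is that LBP can be scheduled to converge *if and only if its variances converge*. The schedule is periodic and serial, and it works for all potential vectors. It uses very little asynchrony: late delivery occurs on one fixed directed edge, and at most one message is in transit at any time.

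We also give two results for schedules without delays, which is the setting of Malioutov et al. (2006). Proposition 12 shows that their condition is necessary for convergence under all proper schedules. The closest earlier result is the theorem of Chazan and Miranker (1969) on linear iterations, whose divergent runs use delays. Proposition 14 shows that one conditionally summable subgraph, however small, yields a convergent delay-free schedule for the whole model.

The idea is that a set of messages whose iteration diverges can serve as an amplifier, while a frustrated cycle serves as an attenuator that also reverses sign. Together they produce every real gain, which is enough to cancel the errors one at a time. We borrow three standard devices from the theory of matrix semigroups: passage to an element of minimal rank, norm estimates from irreducibility (as in Elsner, 1995), and the use of non-arithmetic multipliers to obtain a continuum of scales (as in Conze and Guivarc'h, 2000).

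These are existence results. The schedule depends on the information matrix, and we do not bound its period. We also do not settle whether the late message can be avoided in every valid model.

Section 2 describes the models and schedules. Section 3 reduces convergence to a question about matrix products. Section 4 proves the main result, Section 5 treats schedules without delays, and Section 6 concludes. The remaining proofs are in Appendix A.

## 2. Preliminaries

In this section we fix notation for Gaussian models (Section 2.1) and for LBP and its schedules (Section 2.2).

### 2.1 Gaussian Models and Walk-Summability

Let $G=(V,E)$ be a finite, simple, connected graph, and let
$$p(x)\propto\exp\{-\tfrac12x^\top Jx+h^\top x\},\qquad J=I-R .$$
Here $R$ is symmetric with zero diagonal, and $r_{ij}\ne0$ exactly when $\{i,j\}\in E$. All models in this paper are *valid*, meaning $J\succ0$. The mean is $\mu=J^{-1}h$.

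We write $\bar A$ for the entrywise absolute value of a matrix, $\rho(A)$ for its spectral radius, and $\delta_k$ for a coordinate vector. The model is *walk-summable* if $\rho(\bar R)<1$. A cycle is *frustrated* if the product of its edge weights is negative. Let $\rho_\infty$ be the supremum of the spectral radii of the edge-weight matrices of the LBP computation trees. We use three results of Malioutov et al. (2006).

- A valid model without frustrated cycles is walk-summable (their Corollary 3).
- In a walk-summable model, under every proper schedule without delays, LBP is well-posed, its means converge to $\mu$, and its variances converge to the sums over backtracking self-return walks (their Proposition 21).
- If $\rho_\infty<1$, then LBP is well-posed and its variances converge. If $\rho_\infty>1$, it is ill-posed (their Proposition 25).

### 2.2 Belief Propagation and Message Schedules

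Let $\vec E$ be the set of directed edges, and $\vec F$ the set of directed edges of a subgraph $F$. For $e=(i,j)$ put $r_e=r_{ij}$ and $\tilde e=(j,i)$. We say that $f$ *feeds* $e$, written $f\to e$, if $f=(k,i)$ with $k\ne j$. No edge feeds itself, and no two edges feed each other.

The message on $e=(i,j)$ is $\exp\{\frac12\alpha_ex_j^2+\beta_ex_j\}$, with $\alpha=\beta=0$ initially. A new message is computed by
$$\alpha_e\leftarrow r_e\,a_e(\alpha),\qquad \beta_e\leftarrow a_e(\alpha)\Big(h_i+\sum_{f\to e}\beta_f\Big),\qquad a_e(\alpha)=\frac{r_e}{1-\sum_{f\to e}\alpha_f}. \tag{1}$$
We call $a_e(\alpha)$ the *gain*. The variance estimate at $i$ is $1/\hat J_i$ and the mean estimate is $\hat\mu_i$, where
$$\hat J_i=1-\sum_k\alpha_{(k,i)},\qquad \hat\mu_i=\Big(h_i+\sum_k\beta_{(k,i)}\Big)\Big/\hat J_i .$$

An *ordinary step* applies (1) simultaneously to a set of directed edges. It is *serial* if the set has one element. If one edge $e$ is designated as *late*, two more steps are available.

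- *Send:* compute the message for $e$ by (1) and put it in transit, leaving the stored message unchanged.
- *Deliver:* replace the stored message on $e$ by the one in transit.

Ordinary steps, including updates of $e$, may occur between a send and its delivery. The message in transit can therefore be overtaken, as the asynchronous model of Moallemi and Van Roy (2009) permits.

A *block* is a finite sequence of steps in which each send is followed by its delivery before the next send and before the end. A *schedule* is an infinite concatenation of blocks. It is *proper* if every edge receives infinitely many ordinary updates, and *periodic* if it repeats one block. A block or schedule is *ordinary* if it has no sends, and *serial* if all its ordinary steps are serial. The schedules of Malioutov et al. (2006) are the ordinary ones.

We say that LBP *converges* if the messages converge and every $\hat J_i$ stays above a positive constant.

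## 3. Tree-Summable Gaussian Models

We now identify the necessary condition for convergence and describe how the errors evolve when it holds.

### 3.1 Tree-Summability

Let $\Phi_e(\alpha)=r_ea_e(\alpha)$, so that $n$ fully parallel steps produce $\alpha=\Phi^n(0)$. We call the model *tree-summable* if every $\hat J_i$ stays above a positive constant along this sequence. This says that the LBP variances are positive and bounded. In that case $\Phi^n(0)$ increases to a fixed point $\alpha^*$, whose variances are the backtracking walk-sums. By Section 2.1,
$$\rho_\infty<1\ \Longrightarrow\ \text{tree-summable}\ \Longrightarrow\ \rho_\infty\le1 .$$
The next lemma is the usual monotonicity argument, and its proof is in Appendix A.

**Lemma 1 (Variances)** *If LBP converges under some proper schedule, then the model is tree-summable. In a tree-summable model, every proper schedule gives $0\le\alpha\le\alpha^*$ and $\alpha\to\alpha^*$. After $n$ successive blocks that each update every edge, $\alpha\ge\Phi^n(0)$ holds at all later times.*

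*Example 1.* Let $G$ be $d$-regular with $d\ge3$, and let $|r_{ij}|=r$ on every edge. The model is walk-summable exactly when $r<1/d$. The equation $\alpha=r^2/(1-(d-1)\alpha)$ has a real root exactly when $r\le1/(2\sqrt{d-1})$. Its smaller root is then at most $1/(2d-2)<1/d$. Hence this is the exact range of tree-summability.

From here on, gains and errors refer to a tree-summable model.

### 3.2 The Error Recursion

Let $a_e=a_e(\alpha^*)$, and let $\hat J_i^*$ be the limit of $\hat J_i$. Define the matrix $L$ by $L_{ef}=a_e$ if $f\to e$, and $L_{ef}=0$ otherwise. The next two lemmas collect mostly familiar facts. They are proved in Appendix A.

**Lemma 2 (Limiting Gains)**

*(i) We have $a_{(i,j)}=c_{ij}(\hat J_j^*/\hat J_i^*)^{1/2}$, where $c_{ij}=c_{ji}$ has the sign of $r_{ij}$ and $0<|c_{ij}|<1$.*

*(ii) The matrix $I-L$ is invertible.*

*(iii) The model is walk-summable if and only if $\rho(\bar L)<1$.*

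In the *scaled coordinates* $u_{(i,j)}/(\hat J_j^*)^{1/2}$, the non-zero entries of $L$ are therefore the numbers $c_{ij}$. The product of the gains around a cycle is the same in both directions and has modulus less than one.

Define the *error* of a message on $e=(i,j)$ by
$$u_e=\beta_e-r_e\mu_i+\alpha_e\mu_j .$$

**Lemma 3 (Errors)** *The message computed by (1) has error $a_e(\alpha)\sum_{f\to e}u_f$, and $\hat\mu_i-\mu_i=\sum_ku_{(k,i)}/\hat J_i$. Under a proper schedule, LBP converges if and only if $u\to0$. Under a proper ordinary schedule, this is also equivalent to $\hat\mu\to\mu$.*

With the limiting gains, an ordinary step on a set $M$ multiplies $u$ by
$$Q_M=I+D_M(L-I),$$
where $D_M$ is the coordinate projection onto $M$. In the same way every block, with or without sends, has a *limiting matrix*. We use the same symbol for a block and its matrix. If a class of blocks is closed under concatenation, then the closure of its set of matrices is a semigroup.

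**Lemma 4 (Periodic Schedules)** *Consider a class of blocks that is closed under concatenation and contains the serial ordinary steps. If the zero matrix is a limit of blocks in the class, then some block in the class generates a proper periodic schedule under which $u\to0$ geometrically for every $h$.*

*Proof.* Let $S_0$ update every edge once. Choose a block $S$ with $\|S_0S\|<1/2$, and repeat $S_0S$. By Lemmas 1 and 3, the actual error map of the $k$th period is linear and tends to $S_0S$. Thus $\|u\|$ eventually halves in each period. Its growth within a period is bounded by a constant factor. $\square$

### 3.3 Pulses

We write a non-backtracking walk as a sequence $w=(f_0,\dots,f_n)$ of directed edges with $f_{k-1}\to f_k$. Its gain is $a(w)=a_{f_1}\cdots a_{f_n}\ne0$. Let $X_w$ be the serial block that updates
$$f_1,f_0,\ \ f_2,f_1,\ \ \dots,\ \ f_n,f_{n-1}$$
in this order. It moves an error supported on one edge, which we call a *pulse*, and leaves nothing behind.

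**Lemma 5 (Pulses)** $X_w\delta_{f_0}=a(w)\delta_{f_n}$.

*Proof.* Updating $f_1$ turns $\delta_{f_0}$ into $\delta_{f_0}+a_{f_1}\delta_{f_1}$. Neither of these edges feeds $f_0$, so updating $f_0$ sets its entry to zero. Repeat along the walk. $\square$

## 4. Scheduling LBP in Tree-Summable Models

In this section we construct a convergent schedule. Models without frustrated cycles are walk-summable, so in Sections 4.1 and 4.2 we assume that $G$ has a frustrated cycle $Z$. Let $Z_+$ and $Z_-$ be its two orientations, and let $\gamma\in(-1,0)$ be the product of the gains around either one. Attach trees to $Z$ to obtain a connected spanning subgraph $U$ whose only cycle is $Z$.

### 4.1 Solvable Sets

A set $A\subseteq\vec E$ is *solvable* if some ordinary block $S$ that updates only edges of $A$ has $\rho(S_{AA})<1$.

When trees are attached to a subgraph $F$, we call a directed tree edge *inward* if it points toward $F$, and *outward* otherwise. In the resulting graph, inward edges are fed only by inward edges, and outward edges feed only outward edges. The *inward pass* updates the inward edges serially, starting at the leaves. The *outward pass* updates the outward edges serially, starting at $F$.

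**Lemma 6 (Solvable Sets)**

*(i) If $S$ shows that $A$ is solvable and $T=\vec E\setminus A$, then $S^n\to\Pi_A$. Here $\Pi_A$ keeps $u_T$ and replaces $u_A$ by $(I-L_{AA})^{-1}L_{AT}u_T$.*

*(ii) Any ordinary block on $Z_+$ that updates all its edges shows that $Z_+$ is solvable. The same holds for $Z_-$.*

*(iii) If $\vec F$ is solvable and $F'$ is obtained by attaching trees to $F$, then $\vec F'$ is solvable. In particular, $\vec U$ is solvable.*

*Proof.* (i) A fixed vector of $L_{AA}$ is fixed by $S_{AA}$, so $I-L_{AA}$ is invertible. Every update in $A$ fixes $\Pi_Au$, and $u-\Pi_Au$ is supported on $A$. Hence $S^nu\to\Pi_Au$.

(ii) On vectors supported on $Z_+$, an update replaces a scaled coordinate by $c_{ij}$ times its predecessor. The block therefore contracts the scaled maximum norm.

(iii) Take the inward pass, then $n$ repetitions of a block that solves $\vec F$, then the outward pass. On vectors supported on $\vec F'$, this block tends to zero as $n\to\infty$. Finally, $\vec Z$ is solvable by (ii), because $Z_+$ and $Z_-$ do not feed each other. $\square$

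Take any $f,f'\notin\vec U$, possibly equal. For $l\ge1$, let $w_l$ be the following walk. It starts with $f$, follows $U$ to the cycle, makes $l$ full turns of $Z_+$, continues in $U$ to the tail of $f'$, and ends with $f'$. It does not backtrack, because the reversals of $f$ and $f'$ are also outside $\vec U$. We have
$$a(w_l)=b\gamma^l\ \text{ with } b\ne0,\qquad X_{w_l}\to X_\infty\ \text{ as } l\to\infty. \tag{2}$$
The limit exists because $X_{w_l}=X''Y^{l-1}X'$, where $Y$ is the block for one turn, and the powers of $Y$ converge by Lemma 6.

### 4.2 Amplification and Control

Fix a solvable set $A$ with $\vec U\subseteq A\ne\vec E$. Put $T=\vec E\setminus A$ and $\Pi=\Pi_A$, and fix $e\in T$. For $y\in\mathbb R^T$, let $z(y)$ be the vector in the range of $\Pi$ that equals $y$ on $T$. Define the *residual* and the *loop gain* at $e$ by
$$s(y)=(Lz(y))_e-y_e,\qquad g=(Lz(\delta_e))_e .$$
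Then $s(y+t\delta_e)=s(y)+(g-1)t$. The vector $(L-I)z(y)$ vanishes on $A$. By Lemma 2(ii), the map $y\mapsto((L-I)z(y))_T$ is therefore invertible, so $s$ is not identically zero.

Let $\Theta$ be the set of real $t$ for which some limit $S$ of ordinary blocks on $A\cup\{e\}$ satisfies
$$Sz(y)=z\big(y+t\,s(y)\delta_e\big)\quad\text{for all } y. \tag{3}$$

Every ordinary block $W$ on $A\cup\{e\}$ gives an element of $\Theta$. Indeed, starting from $z(y)$, the state keeps the form $z(y)+s(y)v$. The vector $v$ starts at zero and is updated by
$$v_f\leftarrow(Lv)_f\quad(f\in A),\qquad v_e\leftarrow1+(Lv)_e . \tag{4}$$
Thus $\Pi W$ satisfies (3), with $t$ the final value of $v_e$. In particular $0,1\in\Theta$.

Composing two maps of the form (3) shows that $t+t'+(g-1)tt'\in\Theta$ whenever $t,t'\in\Theta$. Put $m(t)=1+(g-1)t$. The *multipliers* $m(t)$, for $t\in\Theta$, are then closed under multiplication.

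**Lemma 7 (Amplification)**

*(i) If $A\cup\{e\}$ is not solvable, then $g\ne0$ and $\Theta$ is unbounded.*

*(ii) If $\Theta$ is unbounded, there is $\sigma\in\{-1,1\}$ such that for every sequence $N_k\to\infty$ there are $t_k\in\Theta$ with $t_k/N_k\to\sigma$.*

*Proof.* If $g=1$, then $\Theta$ contains all positive integers and both claims hold. Assume $g\ne1$.

Consider the block that updates $e$, makes the inward pass of $U$, sweeps $Z_+$ in cyclic order $k$ times, sweeps $Z_-$ in cyclic order $l$ times, makes the outward pass, and updates $e$ again. We follow it using (4).

After the inward pass, exactly one edge of $Z_+$ has a non-zero input from outside $Z_+$. After $k$ sweeps, each entry of $v$ on $Z_+$ is therefore a fixed non-zero multiple of $1-\gamma^k$ or of $1-\gamma^{k-1}$, according to its position in the sweep. The same holds on $Z_-$ with $l$. The final value of $v_e$ depends on the cycle only through the sum of the two cycle entries that enter the node of $Z$ nearest, in $U$, to the tail of $e$. That sum has a non-zero coefficient. Hence the block has multiplier
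$$b_0+b_+\gamma^k+b_-\gamma^l,\qquad b_+\ne0,\quad b_-\ne0 .$$
Fix $l$ with $b_0+b_-\gamma^l\ne0$ and let $k\to\infty$. We obtain distinct multipliers with a non-zero limit. Consequently the additive semigroup
$$\Sigma=\{\log m(t)^2:\ t\in\Theta,\ m(t)\ne0\}$$
contains distinct elements that are arbitrarily close.

(i) For $S$ as in (3), the matrix $S\Pi$ acts on vectors supported on $A\cup\{e\}$ by $u\mapsto m(t)u_ez(\delta_e)$. This map has spectral radius $|m(t)|$. If $|m(t)|<1$, a nearby block would show that $A\cup\{e\}$ is solvable. So all multipliers have modulus at least one, including $g=m(1)$. Since $\Sigma$ has more than one element, some multiplier has modulus greater than one. Its powers are unbounded.

(ii) Now $\Sigma$ has a positive element. By adding multiples of it, we find $0<x<x'$ in $\Sigma$ with $x'-x$ as small as we wish. The numbers $nx+j(x'-x)$, for $0\le j\le n$, lie in $\Sigma$, and the intervals $[nx,nx']$ cover a half-line. Hence the distance from $\log N$ to $\Sigma$ tends to zero as $N\to\infty$. The exponential of each element of $\Sigma$ is a multiplier. We can therefore choose $t_k$ with $m(t_k)\sim|g-1|N_k$, which gives the claim with $\sigma=\operatorname{sign}(g-1)$. $\square$

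The next lemma shows that it is enough to be able to set one coordinate of $y$ at a time.

**Lemma 8 (Control)** *Let $\mathcal S$ be a semigroup of matrices that contains $\Pi$ and the serial ordinary steps, and let $t_0$ be a real number with $m(t_0)\ne0$. Suppose that whenever $s(y)\ne0$, $f\in T$ and $\theta\in\mathbb R$, some element of $\mathcal S$ maps*
$$z(y)\ \longmapsto\ z\big(y+t_0s(y)\delta_e+\theta\delta_f\big). \tag{5}$$
*Then $0\in\mathcal S$.*

*Proof.* We first remove the side effect on $y_e$. Taking $f=e$ in (5), we can shift $y_e$ by any amount. A shift by $-t_0s(y)/m(t_0)$ changes the residual to $s(y)/m(t_0)\ne0$, and the side effect of a second application of (5) then undoes the shift. So, whenever $s(y)\ne0$, we can give any one coordinate of $y$ any value while keeping the others.

Next we show that every vector is annihilated by some element of $\mathcal S$. After applying $\Pi$, we may assume that the vector is $z(y)$ with $y\ne0$. Choose $f_0\in T$ with $s(\delta_{f_0})\ne0$. Choose $f\in T$ with $\eta=((L-I)z(y))_f\ne0$, and a non-backtracking walk $w$ from $f$ to $f_0$. By Lemma 5,
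$$\Pi X_wQ_{\{f\}}z(y)-\Pi X_wz(y)=\eta\,a(w)\,z(\delta_{f_0}).$$
At least one of the two vectors on the left thus has non-zero residual at $e$. We may therefore assume $s(y)\ne0$.

Make $y_{f_0}$ so large that $|s(\delta_{f_0})y_{f_0}|>\sum_{f\ne f_0}|s(\delta_f)y_f|$. Set the other coordinates to zero one at a time; the residual remains non-zero throughout. Then set $y_{f_0}$ to zero. This annihilates the vector.

Finally, let $S\in\mathcal S$ have minimal rank. If $S\ne0$, some $S'\in\mathcal S$ annihilates a non-zero vector in its range. Then $S'S$ has smaller rank, a contradiction. $\square$

All blocks constructed in Sections 4.1 and 4.2 are serial. The lemmas therefore remain true if only serial blocks are allowed in the definitions of solvability and of $\Theta$.

### 4.3 Convergence with One Late Edge

We can now prove the main result. The late message is used to keep the output of the amplifier while the amplifier itself is returned to its earlier state.

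**Proposition 9 (Convergence of LBP in Tree-Summable Models)** *For a valid model on a connected graph, the following are equivalent.*

*(i) The model is tree-summable.*

*(ii) LBP converges for some $h$ under some proper schedule.*

*(iii) There is a proper, periodic, serial schedule with at most one late edge, depending only on $J$, under which LBP converges for every $h$. The means converge geometrically to $J^{-1}h$, and the variances converge to the backtracking walk-sums.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Lemma 1. Assume (i). By Lemmas 1, 3 and 4, it suffices to show that zero is a limit of serial blocks with one fixed late edge.

If $G$ has no frustrated cycle, then $\rho(\bar L)<1$. A serial sweep of all edges is then a contraction in the maximum norm weighted by $(I-\bar L)^{-1}\mathbf 1$, and its powers tend to zero.

Otherwise we use the serial version of Sections 4.1 and 4.2. Let $A$ be a maximal solvable set containing $\vec U$. If $A=\vec E$ we are done. If not, choose $e\notin A$ as the late edge, and let $\mathcal S$ be the closure of the set of serial blocks with this late edge. By maximality, both parts of Lemma 7 apply. We verify the hypothesis of Lemma 8.

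*Creating a large pulse.* Start from $z(y)$. Put $y^+=y+s(y)\delta_e$, take $t\in\Theta$, and proceed as follows.

1. Send. The error in transit is $y_e^+$.
2. Apply the map (3). The state becomes $z(y+ts(y)\delta_e)$.
3. Deliver. The entry on $e$ becomes $y_e^+$.
4. Send. Since $e$ does not feed itself, the error in transit is $(Lz(y+ts(y)\delta_e))_e=y_e^++g\,t\,s(y)$.
5. Apply $\Pi$. The state becomes $z(y^+)$.
6. Deliver. The state becomes $z(y^+)+g\,t\,s(y)\delta_e$.

Steps 2 and 5 are limits of serial ordinary blocks, so the whole operation belongs to $\mathcal S$.

*Attenuating the pulse.* Let $f\in T$, and let $w_l$ be the walk from $e$ to $f$ in (2). Apply $\Pi X_{w_l}$. By linearity and Lemma 5, the result is
$$\Pi X_{w_l}z(y^+)+g\,t\,b\,\gamma^l\,s(y)\,z(\delta_f).$$
Let $\tau\ne0$. Since $\gamma<0$, the number $\tau/(gb\gamma^l)$ has sign $\sigma$ for all $l$ of one parity, and its modulus tends to infinity. Along that parity, Lemma 7(ii) gives $t_l\in\Theta$ with $g\,t_l\,b\,\gamma^l\to\tau$. For $\tau=0$ take $t_l=0$.

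Precede the whole operation by $\Pi$. The resulting matrices converge, because the displayed expression converges for every $y$. Thus, for every real $\tau$, some element of $\mathcal S$ maps
$$z(y)\ \longmapsto\ \Pi X_\infty z(y^+)+\tau\,s(y)\,z(\delta_f).$$

If $s(y)\ne0$, coordinate $f$ of the result takes every real value as $\tau$ varies. The only edges of $T$ that are updated are $e$ and $f$. If $f\ne e$, then $X_{w_l}$ updates $e$ only at its second step, and its first step fixes $z(y^+)$. The total change in $y_e$ is then $s(y)+s(y^+)=(1+g)s(y)$.

So (5) holds with $t_0=1+g$; when $f=e$, the term $t_0s(y)$ is absorbed into $\theta$. Since $m(t_0)=g^2\ne0$, Lemma 8 gives $0\in\mathcal S$. $\square$

*Example 2.* Take the complete graph on $n\ge4$ nodes with all $r_{ij}=-r$, where
$$\frac1{n-1}<r\le\frac1{2\sqrt{n-2}} .$$
The model is valid and tree-summable, but not walk-summable. For $h=\mathbf 1$ all errors are equal and non-zero, and a parallel step multiplies them by a factor that tends to $-\rho(\bar L)<-1$. Parallel LBP therefore diverges throughout this range. Proposition 9 gives a convergent schedule throughout the range, including its upper endpoint. The same conclusion holds for every other valid choice of signs.

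## 5. LBP under Ordinary Schedules

We now exclude late messages. For a subgraph $F$, let $L_F$ be the principal submatrix of $L$ on $\vec F$. Let $\mathcal T_F$ be the closure of the set of ordinary blocks on $\vec F$, acting on vectors supported there. It includes the identity.

We call $F$ a *core* if it is connected, has minimum degree at least two, and is not a cycle. The following two lemmas are proved in Appendix A.

**Lemma 10 (Cores)**

*(i) If $\rho(\bar L_{F_0})\ge1$, then repeatedly pruning the leaves of a suitable component of $F_0$ gives a core $F$ with $\rho(\bar L_F)=\rho(\bar L_{F_0})$. Every non-zero eigenvalue of $L_F$ is an eigenvalue of $L_{F_0}$.*

*(ii) For a core $F$, the matrix $\bar L_F$ is irreducible and $L_F$ is invertible.*

*(iii) If $F$ is a core and $I-L_F$ is invertible, then there are a finite set $\mathcal B$ of ordinary blocks on $\vec F$ and $\kappa>0$ such that*
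$$\max_{S\in\mathcal B}\|XSY\|\ge\kappa\|X\|\,\|Y\|$$
*for every square matrix or row vector $X$ and every square matrix or column vector $Y$.*

In the next lemma, the subscripts $+$ and $-$ denote the edges of $\vec F$ with positive and negative gain, and all matrices are restricted to $\vec F$. An empty matrix has spectral radius zero.

**Lemma 11 (Splitting by Sign)** *Let $F$ be a core with $I-L_F$ invertible and $\bar\rho=\rho(\bar L_F)\ge1$. Put $\lambda=\rho(L_{++})$.*

*(i) If $\lambda<1$, then $Q_+^n\to\Pi_+$ geometrically, and $X=Q_-\Pi_+$ has $\rho(X)\ge\bar\rho$. If also $\bar\rho=1$, then $X$ has bounded powers and has the eigenvalue $-1$.*

*(ii) If $\lambda\ge1$, then $\bar\rho>1$, the powers of $Q_+$ are unbounded, and $(1-\theta)\|(I-\theta Q_+)^{-1}\|\to\infty$ as $\theta\uparrow1/\lambda$.*

*In particular, $\mathcal T_F$ is unbounded if $\bar\rho>1$.*

### 5.1 Convergence under Every Schedule

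**Proposition 12 (Necessity of Walk-Summability)** *LBP converges for every $h$ under every proper ordinary schedule if and only if the model is walk-summable. If the model is tree-summable but not walk-summable, then for every $h$ outside a proper linear subspace there is a proper ordinary schedule with $\hat\mu\not\to\mu$.*

*Proof.* Sufficiency is the theorem of Malioutov et al. (2006), together with Lemma 3. By Lemma 1, it remains to prove the second sentence.

By Lemmas 2 and 10, pruning the leaves of $G$ gives a core $F$ with $\bar\rho=\rho(\bar L_F)=\rho(\bar L)\ge1$ and $I-L_F$ invertible. Suppose that $\mu$ does not vanish identically on $F$. Then the initial error $u_{(i,j)}=-r_{ij}\mu_i$ is non-zero on $\vec F$.

Begin with the inward pass. The inward errors are zero from then on, so the errors on $\vec F$ evolve by themselves. We write $u$ for this part of the error. Next make $n_0$ parallel steps. The proof of invertibility in Lemma 10(ii) applies to any non-zero gains, so $u$ remains non-zero. By Lemma 1, all later gains are as close to their limits as we wish if $n_0$ is large.

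Suppose $\bar\rho>1$. By Lemma 11 and the invertibility of $L_F$, some block $W$ has $\kappa\|L_FW\|\ge3$. For every $u$ there is then $S\in\mathcal B$ with $\|L_FWSu\|\ge3\|u\|$. Only finitely many blocks are involved, so for large $n_0$ the factor is at least two with the actual gains. Repeat such blocks, realizing the final factor $L_F$ by a parallel step on all of $\vec E$. The schedule is proper and $\|u\|$ is unbounded.

The case $\bar\rho=1$ is treated in Appendix A, where we construct a proper schedule with $u\not\to0$. In both cases Lemma 3 gives $\hat\mu\not\to\mu$. $\square$

### 5.2 Conditionally Summable Subgraphs

Call a subgraph $F$ *conditionally summable* if
$$\rho(L_F)<1<\rho(\bar L_F).$$
The gains of the non-backtracking walks in $F$ can then be summed in order of length, while their absolute sums grow exponentially. Such a subgraph is an amplifier that can be reset without a late message. The following lemma, reminiscent of Riemann's rearrangement theorem, is proved in Appendix A.

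**Lemma 13 (Rearrangement)** *If $F$ is a conditionally summable core, then $\{\phi^\top Sd:\ S\in\mathcal T_F\}=\mathbb R$ for all non-zero $\phi,d\in\mathbb R^{\vec F}$.*

**Proposition 14 (Convergence without Late Messages)** *Suppose that a valid tree-summable model has a conditionally summable subgraph. Then there is a proper, periodic, ordinary schedule under which LBP converges for every $h$, with the means converging geometrically to $J^{-1}h$.*

*Proof.* By Lemma 10(i), we may take the subgraph to be a core $F$. It contains a frustrated cycle, since otherwise $L_F$ and $\bar L_F$ would be similar through a diagonal matrix of signs. Attach trees to $F$ to obtain a connected spanning subgraph $F'$, and choose $U$ inside $F'$. The set $\vec F$ is solvable because $\rho(L_F)<1$, so $\vec F'$ is solvable by Lemma 6.

Let $A$ be a maximal solvable set containing $\vec F'$. If $A=\vec E$, apply Lemma 4. Otherwise fix $e\notin A$. By Lemma 7(i), $g\ne0$. Let $\mathcal S$ be the closure of the set of ordinary blocks. We verify (5) with $t_0=1$.

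Start from $z(y)$ with $s(y)\ne0$. Update $e$, make the inward pass of $F'$, and call the result $u$. The entries on $\vec F$ are unchanged, and exactly one of the other edges feeding $\vec F$ has changed. Hence $(L-I)u$ is non-zero on $\vec F$, and $d=u-\Pi_{\vec F}u$ is a non-zero vector supported on $\vec F$. For each $S\in\mathcal T_F$, some element of $\mathcal S$ takes $u$ to $\Pi_{\vec F}u+Sd$.

Now make the outward pass and update a given $f\notin A$. The new entry on $f$ is $\phi^\top Sd$ plus a term independent of $S$. Here $\phi$ is a non-zero multiple of the indicator of the edges of $\vec F$ that enter the node of $F$ nearest, in $F'$, to the tail of $f$. By Lemma 13 this entry can take any value. Applying $\Pi$ gives (5). Since $m(1)=g\ne0$, Lemmas 8 and 4 complete the proof. $\square$

A conditionally summable subgraph can be added to a model without changing the distribution of its variables. The proof of the following corollary is in Appendix A.

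**Corollary 15 (Four Auxiliary Variables)** *Every valid model with $\rho_\infty<1$ is the marginal of a valid model with four more variables, attached by a single edge, for which the conclusion of Proposition 14 holds.*

## 6. Conclusion

We have characterized two forms of convergence for Gaussian LBP. It converges under every proper schedule without delays exactly in the walk-summable models. It converges under some schedule, with one late edge allowed, exactly in the tree-summable models. With this freedom, failure of the variances is the only obstacle to computing the means of a valid model by undamped LBP.

Two questions remain. The first is whether every valid tree-summable model has a convergent ordinary schedule. By Proposition 14, a counterexample could have no conditionally summable subgraph. The second is quantitative: our construction uses nested limits, and it would be useful to know when a short period exists and can be found efficiently.

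## Appendix A. Detailed Proofs

**Proof of Lemma 1** The map $\Phi$ is non-negative and monotone on non-negative vectors for which its denominators are positive. If LBP converges under a proper schedule, the limit $\alpha$ is a non-negative fixed point with all $\hat J_i>0$. By induction $\Phi^n(0)\le\alpha$, so the model is tree-summable.

In a tree-summable model, induction shows that every value computed for $e$ lies in $[0,\alpha_e^*]$. Suppose that $\alpha\ge\Phi^n(0)$ at the end of a block, when nothing is in transit. Every value computed later for $e$ is then at least $\Phi^{n+1}(0)_e\ge\Phi^n(0)_e$. Once every edge has been updated, $\alpha\ge\Phi^{n+1}(0)$ holds permanently. This proves the remaining claims. $\square$

**Proof of Lemma 2** (i) For $e=(i,j)$ we have $\hat J_i^*=r_e/a_e-r_ea_{\tilde e}$. Therefore
$$a_e\hat J_i^*=r_e(1-a_ea_{\tilde e})=a_{\tilde e}\hat J_j^* . \tag{6}$$
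Both gains have the sign of $r_e$, and $\hat J_i^*>0$, so $0<a_ea_{\tilde e}<1$. By (6), $c_{ij}=a_e(\hat J_i^*/\hat J_j^*)^{1/2}$ is symmetric, and $c_{ij}^2=a_ea_{\tilde e}$.

(ii) Suppose that $v_e=a_e(b_i+\sum_{f\to e}v_f)$ for all $e=(i,j)$, where $b\in\mathbb R^V$. Put $x_i=(b_i+\sum_kv_{(k,i)})/\hat J_i^*$. By (6),
$$v_e+a_ev_{\tilde e}=r_e(1-a_ea_{\tilde e})x_i .$$
Solving this together with the equation for $\tilde e$ gives $v_e=r_ex_i-\alpha_e^*x_j$. Summing over the edges into $j$ gives $Jx=b$. If $b=0$, then $x=0$ and hence $v=0$.

(iii) Walk-summability implies $\rho(\bar L)<1$ by Lemma 3 of Moallemi and Van Roy (2009). For the converse, replacing $R$ by $\bar R$ leaves $\alpha^*$ unchanged and replaces $L$ by $\bar L$. If $\rho(\bar L)<1$, the system in (ii) for $\bar R$ and $b=\mathbf 1$ has a solution $v\ge0$. This gives $x>0$ with $(I-\bar R)x=\mathbf 1$, so $\rho(\bar R)<1$. $\square$

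**Proof of Lemma 3** Using $h=\mu-R\mu$, we find for $e=(i,j)$ that
$$h_i+\sum_{f\to e}\beta_f=\Big(1-\sum_{f\to e}\alpha_f\Big)\mu_i-r_e\mu_j+\sum_{f\to e}u_f .$$
Multiplying by $a_e(\alpha)$ gives the error of the new message. The same calculation over all edges into $i$ gives the formula for $\hat\mu_i$.

Since $\alpha\to\alpha^*$, the messages converge exactly when $u$ does. Under a proper schedule a limit satisfies $u=Lu$, so it is zero.

If $u\to0$, then $\hat\mu\to\mu$. Conversely, suppose that $\hat\mu\to\mu$ under a proper ordinary schedule. An update of $e=(i,j)$ sets
$$u_e\leftarrow a_e(\alpha)\big(\hat J_i(\hat\mu_i-\mu_i)-u_{\tilde e}\big),$$
and $|a_e(\alpha)|\le|a_e|$. In scaled coordinates, the new $|u_e|$ is thus at most $|c_{ij}||u_{\tilde e}|+o(1)$. Hence $\max(|u_e|,|u_{\tilde e}|)$ is bounded, and its upper limit $M$ satisfies $M\le|c_{ij}|M$. So $M=0$. $\square$

**Proof of Lemma 10** (i) Choose a component that attains the spectral radius. The edge leaving a leaf has a zero row, and the edge entering it has a zero column. Pruning therefore preserves the non-zero eigenvalues of both matrices. The result is neither a single node nor a cycle, because these have spectral radius less than one by Lemma 2(i).

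(ii) The non-backtracking matrix of a connected graph with minimum degree at least two is irreducible unless the graph is a cycle (see Glover and Kempton, 2021). The matrix $\bar L_F$ has the same zero pattern. At a node of degree $d\ge2$, the matrix $L_F$ maps incoming to outgoing entries by an invertible diagonal matrix times $\mathbf 1\mathbf 1^\top-I$. The latter has eigenvalues $d-1$ and $-1$, so $L_F$ is invertible.

(iii) For $e,f\in\vec F$, choose a non-backtracking walk $w$ from $e$ to $f$ in $F$. By Lemma 5,
$$X_wQ_{\{e\}}-X_w=a(w)\,\delta_f\delta_e^\top(L_F-I).$$
So a finite set $\mathcal B$ of blocks spans all matrices on $\vec F$. For non-zero $X$ and $Y$, some $S\in\mathcal B$ then has $XSY\ne0$. Compactness of the unit spheres gives $\kappa$. $\square$

**Proof of Lemma 11** (i) Convergence of $Q_+^n$ follows from $\lambda<1$. There are negative edges, because $\lambda<\bar\rho$. The vector $Xu$ depends only on $u_-$, and $(Xu)_-=-Ku_-$, where
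$$K=\bar L_{--}+\bar L_{-+}(I-L_{++})^{-1}L_{+-}\ge0 .$$
Let $v>0$ be the Perron vector of $\bar L_F$. Then $L_{+-}v_-=\bar\rho v_+-L_{++}v_+$, so $(I-L_{++})^{-1}L_{+-}v_-\ge v_+$. Thus $Kv_-\ge\bar\rho v_-$, and $\rho(X)=\rho(K)\ge\bar\rho$. If $\bar\rho=1$, then $Kv_-=v_-$. A non-negative matrix with a positive fixed vector has bounded powers, which gives the last claim.

(ii) If $\bar\rho=1\le\lambda$, irreducibility forces every edge to be positive. Then $L_F=\bar L_F$ has the eigenvalue one, which is excluded. So $\bar\rho>1$.

Let $\xi\ge0$ be a left Perron vector of $L_{++}$. If $\lambda>1$, then $\xi^\top(Q_+^n\mathbf 1)_+\ge\lambda^n\xi^\top\mathbf 1$. If $\lambda=1$, then
$$\xi^\top(Q_+^n\mathbf 1)_+=\xi^\top\mathbf 1+n\,\xi^\top L_{+-}\mathbf 1 .$$
The coefficient of $n$ is positive, since otherwise $(\xi,0)$ would be a non-negative left eigenvector of the irreducible matrix $\bar L_F$ with eigenvalue $1\ne\bar\rho$. In both cases the powers are unbounded. Multiplying by $\theta^n$ and summing proves the last claim. $\square$

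**Proof of Proposition 12 when $\bar\rho=1$** We first show that the gains converge geometrically. For $0\le\alpha\le\alpha^*$,
$$\alpha_e^*-\Phi_e(\alpha)=a_e\,a_e(\alpha)\sum_{f\to e}(\alpha_f^*-\alpha_f)\le a_e^2\sum_{f\to e}(\alpha_f^*-\alpha_f).$$
By Lemma 2(i), the matrix with entries $L_{ef}^2$ has spectral radius at most $\max|c_{ij}|\cdot\rho(\bar L)<1$. Hence $\Phi^n(0)\to\alpha^*$ geometrically.

Lemma 11(i) applies. Choose a norm in which $\|X\|\le1$, and a linear functional $\xi^\top$ of norm one with $\xi^\top X=-\xi^\top$. After the $n_0$ parallel steps, apply a suitable block from $\mathcal B$. By Lemma 10(iii), for large $n_0$ this gives a state $u_0$ with
$$|\xi^\top u_0|\ge\kappa'\|u_0\|>0,$$
where $\kappa'$ does not depend on $n_0$.

In round $k=0,1,\dots$, update the positive edges of $\vec F$ simultaneously $n=n_0+k$ times, and then update all other edges of $\vec E$ simultaneously once. This schedule is proper. Let $X_k$ be the actual error map of round $k$ on $\vec F$.

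By Lemma 1, the gains in this round are within $O(q^n)$ of their limits, for some $q<1$. Each actual update of the positive edges lies entrywise between $0$ and $Q_+$, and $Q_+$ has bounded powers. A telescoping sum therefore gives $\|X_k-Q_-Q_+^n\|=O(nq^n)$. Since $Q_+^n\to\Pi_+$ geometrically, the sum $\eta=\sum_k\|X_k-X\|$ tends to zero as $n_0\to\infty$.

The states $u_k$ at the starts of the rounds satisfy $\|u_k\|\le\exp(\eta)\|u_0\|$. Consequently
$$|\xi^\top u_k|\ge\big(\kappa'-\eta\exp(\eta)\big)\|u_0\| .$$
For large $n_0$ the right side is positive, so $u\not\to0$. $\square$

**Proof of Lemma 13** All matrices are restricted to $\vec F$, and we write $L$ for $L_F$. As noted in the proof of Proposition 14, $F$ has a frustrated cycle. Sections 4.1 and 4.2 use only such a cycle, connectedness, Lemma 2(i), and the invertibility of $I-L$. They therefore apply with $F$ in place of $G$.

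*Step 1: $\mathcal T_F$ contains a ray of rank-one matrices.* Since $F$ is a core, $\vec U\ne\vec F$. Choose $A$ maximal among the solvable sets with $\vec U\subseteq A\subsetneq\vec F$, and choose $e\notin A$.

We claim that $\Theta$ is unbounded. If $A\cup\{e\}$ is not solvable, this is Lemma 7(i). Otherwise $A\cup\{e\}=\vec F$, and every block $W$ satisfies $\Pi W\Pi=m(t)\Pi$ for some $t\in\Theta$. Two applications of Lemma 10(iii) give $S_1,S_2\in\mathcal B$ with
$$\|\Pi S_1WS_2\Pi\|\ge\kappa^2\|\Pi\|^2\|W\| .$$
Blocks are unbounded by Lemma 11, and the claim follows.

Define the rank-one matrix $H$ by $Hu=s(u_T)z(\delta_e)$. By (3), $\Pi+tH\in\mathcal T_F$ for $t\in\Theta$. The parallel steps satisfy $L^k\to0$, while $L^kH\ne0$ because $L$ is invertible. Along a subsequence, $\sigma L^kH/\|L^kH\|$ converges to a rank-one matrix $v\xi^\top$.

For $\tau>0$, Lemma 7(ii) gives $t_k\in\Theta$ with $t_k\|L^kH\|\to\sigma\tau$. Along the subsequence, $L^k(\Pi+t_kH)\to\tau v\xi^\top$. So $\mathcal T_F$ contains $\tau v\xi^\top$ for every $\tau\ge0$.

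*Step 2: $\phi^\top Sv$ takes both signs as $S$ ranges over $\mathcal T_F$.* Suppose not. After negating $\phi$ if necessary, the closed convex cone
$$\mathcal C=\{u:\ \phi^\top Su\ge0\text{ for all }S\in\mathcal T_F\}$$
contains $v$. It is invariant under $\mathcal T_F$. By Lemma 10(iii), it spans the space and contains no line. We use the Perron–Frobenius theorem for cones: a matrix that preserves such a cone has its spectral radius as an eigenvalue, with an eigenvector in the cone (Berman and Plemmons, 1994, Chapter 1, Theorem 3.2).

Let $D$ be diagonal with entries in $(0,1]$. The matrix $I+D(L-I)$ is a convex combination of the matrices $Q_M$, so it preserves $\mathcal C$. Its spectral radius is thus an eigenvalue, and it cannot equal one because $I-L$ is invertible. The spectral radius is less than one at $D=I$, so by continuity it is less than one for all such $D$.

Summing powers shows that $(I-L)^{-1}D^{-1}$ preserves $\mathcal C$. By scaling and taking limits, $(I-L)^{-1}D$ preserves $\mathcal C$ for every diagonal $D\ge0$. It follows that no non-zero $u\in\mathcal C$ satisfies
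$$(L-I)u=DLu\quad\text{with } D\ge0 \text{ diagonal}, \tag{7}$$
because then $-u=(I-L)^{-1}DLu$ would also lie in $\mathcal C$. We now find such a vector in each case of Lemma 11.

If $\lambda<1$, then $X$ has an eigenvector $u'\in\mathcal C$ with eigenvalue $\nu=\rho(X)>1$. The vector $u=\Pi_+u'\in\mathcal C$ is non-zero, with $(Lu)_+=u_+$ and $(Lu)_-=\nu u_-$. So (7) holds with $D=0$ on the positive edges and $D=1-1/\nu$ on the negative ones.

If $\lambda\ge1$, then, since $\mathcal C$ spans the space, there are $u'\in\mathcal C$ and $\theta_k\uparrow1/\lambda$ such that
$$u_k=(I-\theta_kQ_+)^{-1}u'=\sum_n\theta_k^nQ_+^nu'\in\mathcal C$$
satisfies $(1-\theta_k)\|u_k\|\to\infty$. We have $(u_k)_-=u'_-/(1-\theta_k)$. A limit point $u$ of $u_k/\|u_k\|$ therefore has $u_-=0$ and $(Lu)_+=\lambda u_+$. So (7) holds with $D=1-1/\lambda$ on the positive edges and $D=1$ on the negative ones. Both cases give a contradiction.

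*Step 3.* By Lemma 10(iii), there is $S_2$ with $\xi^\top S_2d\ne0$. The numbers
$$\phi^\top S_1(\tau v\xi^\top)S_2d=\tau(\phi^\top S_1v)(\xi^\top S_2d),\qquad \tau\ge0,\ S_1\in\mathcal T_F,$$
then cover $\mathbb R$. $\square$

**Proof of Corollary 15** Let $B$ be the signed adjacency matrix of $K_4$ with one negative edge. Its eigenvalues are $\pm1$ and $\pm\sqrt5$. Put $r=15/43$ and $J_0=I-rB\succ0$. The computation trees of this model have spectral radius at most $2\sqrt2\,r<1$. The gains have modulus $3/5$, the smaller root of $2ra^2-a+r=0$, so $\rho(\bar L)=6/5$.

Suppose that $Lu=\frac35\theta u$ with $u\ne0$, and put $x_i=\sum_ku_{(k,i)}$. Then
$$(\theta^2-1)u_{(i,j)}=\theta B_{ij}x_i-x_j,$$
and summing over $i$ gives $(\theta^2+2)x=\theta Bx$. So either $\theta=\pm1$, or $\theta^2-\nu\theta+2=0$ for an eigenvalue $\nu$ of $B$. In the second case $|\theta|=\sqrt2$, because $\nu^2<8$. Hence $\rho(L)\le3\sqrt2/5<1$, and this model is conditionally summable.

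Now choose a node $i$ of $G$. Give the enlarged model the potential vector $(h,0)$ and the information matrix
$$\begin{pmatrix}J+\varepsilon^2(J_0^{-1})_{11}\,\delta_i\delta_i^\top&-\varepsilon\,\delta_i\delta_1^\top\\-\varepsilon\,\delta_1\delta_i^\top&J_0\end{pmatrix},\qquad\varepsilon>0 .$$
The Schur complement of $J_0$ is $J$. The enlarged model is therefore valid and has the original model as a marginal.

Normalizing the diagonal does not increase the modulus of any edge weight. In each computation tree, the copies of the joining edge form a matching, so deleting them changes the weight matrix by at most $\varepsilon$ in norm. All computation trees thus have spectral radius at most $\max(\rho_\infty,2\sqrt2\,r)+\varepsilon$. For small $\varepsilon$ this is less than one, and the enlarged model is tree-summable.

Each ratio $a_e/r_e$ is a limit of diagonal entries of inverse information matrices of subtrees of computation trees. These inverses are uniformly bounded, so the gains on $K_4$ differ by $O(\varepsilon)$ from those computed above. For small $\varepsilon$, the subgraph $K_4$ is therefore still conditionally summable, and Proposition 14 applies. $\square$
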